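# Near-Linear Learning in Real-Time Heuristic Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to polylogarithmic factors, how much exploration real-time search needs in the worst case to learn optimal paths from randomly chosen initial states. We consider undirected problem spaces of bounded degree, finite or infinite, with integer edge costs from 1 to U and a consistent integer heuristic. The agents have no map. Like LRTA\*, they see only adjacent states, write only at the current state, and move in constant time. Unlike LRTA\*, they use a polylogarithmic amount of scratch memory, both on board and at each state.

Let N be the number of states that A\* could expand from at least one initial state. We give a deterministic algorithm that learns the exact heuristic values along every optimal path from an initial state during its first trial from that state. If initial states are drawn uniformly from a finite set, the expected number of exploratory moves, summed over all trials, is N·polylog(NU). LRTA\* can need order N² such moves, and no algorithm can guarantee fewer than order N. For initial states in arbitrary order, we prove the same bound with an additional factor of 1/ε, provided that N is counted with A\*'s cost threshold raised by a factor of 1+ε.

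## 1 Introduction

There are two standard ways to obtain optimal paths from a heuristic. A\* [2] expands only states that the heuristic cannot rule out, but it keeps a global queue and jumps freely between distant states. LRTA\* [1] walks from a state to a neighbor and updates one stored value per move. Korf proved that over repeated trials from random initial states, its values become exact along all optimal paths. He gave no rate. We ask whether an agent of the second kind can learn with about the effort of the first.

The worst case of LRTA\* is quadratic in the size of a unit-cost space [3], and superlinear revisiting is unavoidable for a class of similar algorithms [4]. RIBS [5] learns distances from one initial state by iterative deepening, which repeats its work at every threshold. EDA\* [6] has a linear bound for reaching a goal, under assumptions on the growth of the space, but does not address optimal paths.

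Other work charges for travel in different models. PHA\* [7] carries out A\* physically with the help of a map. With unit costs, no heuristic and unbounded memory, a target can be found with logarithmic overhead over breadth-first search [8]. On trees, a randomized walker can simulate best-first search with overhead O(log³ N) [9]. These results concern a single initial state, and the last two have smaller overheads than ours in their special cases.

To our knowledge, no published algorithm with local memory has a near-linear learning bound on general graphs, even for one initial state. We prove such a bound for many initial states together, under the assumptions of Section 2. A state is counted once, however many of the problem instances need it.

The proof has three parts. Section 3 computes exact distances in a marked region by walking. Section 4 finds the region that A\* would search, without straying far beyond it. Section 5 bounds the overlap between the searches of different trials. The main results are Theorems 3 and 4.

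## 2 Local Agents

The problem space is a connected undirected graph whose degree is bounded by a constant, with a nonempty set of goals. Each edge has an integer cost c(x,y) between 1 and a known bound U. We write dist(x,y) for the cost of a cheapest path, dist_X(x,y) when the path is confined to a set X, and h\*(x) for the distance to the nearest goal.

The initial heuristic h₀ takes nonnegative integer values, is zero at goals, and is consistent: |h₀(x) − h₀(y)| ≤ c(x,y) on every edge. The states that A\* could expand from s, depending on how it breaks ties, lie in the finite set

S(s) = { v : dist(s,v) + h₀(v) ≤ h\*(s) }.

Throughout, **N is the size of the union of the sets S(s) over the initial states**, and Λ = log₂(2NU).

Each state has a record, initially blank. An agent can see the incident edges and their costs, and knows by which edge it arrived. For the current state and its neighbors, it can read h₀, the goal test and the record. It can write only the record of the current state. Each trial starts a fresh agent and ends when that agent first enters a goal.

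Our agents use O(Λ) words of O(Λ) bits, both on board and in each record. Between trials, a record holds only a heuristic value and one bit. Each of our trials is a closed walk from the initial state followed by an optimal path. We call the moves of the closed walk *exploratory*. With unit costs, their number is exactly the *excess* of the trial, meaning its cost minus the optimal cost. In general, the excess is at most U times their number.

A *step* is a move or an operation on a word. A computation of T steps becomes a real-time computation of O(T) moves if the agent walks to a non-goal neighbor and back between operations. Such a neighbor will be available except at an initial state adjacent only to goals, which is solved directly in constant time. We therefore count steps.

Sets of states are represented by bits in the records. A *tour* of a connected set X is a depth-first traversal that keeps its backtracking pointers in the records. With a constant number of tours, each of O(|X|) steps, the agent can count, copy or erase the set, and return to where it began. It can also interrupt a tour to run a subroutine that returns it to the same state. Each level of a recursion has its own fields in the records, and tours its own copy of a set.

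### 2.1 The Cost of Learning

Two examples with unit costs and h₀ = 0 show the range of possible answers.

First, let s have a corridor of D states on each side, with the goal at the end of the right one. Then N = 2D+1. LRTA\* keeps its values consistent, so a move raises a value by at most 2. When the value of s has converged to D, the values in the left corridor sum to at least D(D−1)/2. The total excess is therefore at least D(D−1)/4. If the left corridor is infinite, N is unchanged, but LRTA\* walks down it forever with probability 1/2.

Second, place the goal at a random leaf of a complete binary tree rooted at s. Every algorithm then has expected excess Ω(N).

## 3 Sweep

We begin with a connected, marked set X of at most n states. Let L = ⌈log₂(4nU)⌉ and β = 12L+2. Each state has an initial label ℓ₀(v), a nonnegative integer or infinity. We want to compute

ℓ\*(v) = min over u in X of [ ℓ₀(u) + dist_X(u,v) ].

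Following Dijkstra's order on foot can take a quadratic number of moves. Instead, we split the range of labels into windows, and find connected regions that can be processed independently within a window. This recursion, and the plan of building the neighborhood structure at each scale from smaller scales, are adapted from the distributed algorithm of Ghaffari and Trygub [10]. Their processors pay nothing for the distance between successive active locations, whereas our agent must walk it.

A *cover at scale k* consists of L sets of edges of X, called *layers*, with two properties.

- **(C1)** Any two states joined by a path within one layer satisfy dist_X ≤ β2^k.
- **(C2)** For every z in X, some layer contains all edges between states y with dist_X(z,y) < 2^k.

A cover is stored as L bits per edge. Suppose that covers at scales 1,…,m are available. Fix a subset F of X, and give its states the labels ℓ = ℓ₀. To *lower* a label to x is to replace it by x if x is smaller.

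For Y ⊆ F, the procedure **Sweep(Y,a,m)** handles the *window* [a, a+2^m). Its *seeds* are the states of Y whose labels lie in the window when it is called.

If m = 0, it *expands* each seed u, by lowering the label of each neighbor v in F to ℓ(u)+c(u,v). If m ≥ 1, it does the following.

1. Let Z be the set of states reachable from a seed by a path that lies in Y, uses only states with labels at least a, and uses edges of a single layer at scale m. The seeds belong to Z.
2. *Cap* the states of Z, by lowering their labels to a+(β+1)2^m.
3. For each connected component Y′ of the subgraph induced by Z, call Sweep(Y′, a, m−1) and then Sweep(Y′, a+2^(m−1), m−1).

A *run to r* consists of the top-level calls Sweep(F,a,m) for a = 0, 2^m, …, r−2^m. The purpose of the cap is to keep a run cheap even when distances within F are much larger than distances within X.

### 3.1 Correctness of Sweep

**Lemma 1** *After a run to r, the following hold.*

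*(a) ℓ(v) ≥ ℓ\*(v) for every v in F.*

*(b) If u and v are adjacent in F and ℓ(u) < r, then ℓ(v) ≤ ℓ(u)+c(u,v). Continuing the run assigns no further label below r.*

*(c) At each scale, a state belongs to at most β+2 of the sets Z.*

**Proof:** Every assignment of a new label x to a state v has an *origin* z, which is a seed of the call making the assignment, and a *trail* from z to v. For an expansion, the trail is the edge used. For a cap, it is the path found in step 1. In both cases, every state y on the trail satisfies

dist_X(z,y) ≤ x − ℓ(z).  (1)

For a cap, this follows from (C1) and ℓ(z) < a+2^m. Part (a) follows from (1) by induction on the assignments.

We will use two further observations. A call, together with its descendants, assigns only labels greater than the left end of its window. This gives the second sentence of (b). Also, the two calls on a component Y′ change labels only in Y′ and at its neighbors, so they never change a label in another component of the same Z.

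*Claim.* Suppose that during Sweep(Y,a,m), the two calls on a component Y′ give some state v a label x in [a, a+2^m). Then v is in Y′.

We prove this by induction on the depth of the call Sweep(Y,a,m). Caps made within the two calls affect only states of Y′, so assume that x comes from expanding a state u of Y′. The state v is in Y. At top level this holds because Y = F, and otherwise it is the claim for the parent call.

Trace x back to the label of its origin, that label to the label of its own origin, and so on. Stop at the first label x₀ that was not assigned within the two calls on Y′, and let z be the state holding it. Every origin in this chain is a seed of a nested call. Hence z is in Y′ and x₀ is in [a, a+2^m). The label x₀ was not assigned by step 2 of Sweep(Y,a,m), whose value lies beyond the window, nor by the calls on another component. Therefore z was a seed of Sweep(Y,a,m).

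Join the trails into a walk from z to v. By (1), every state on this walk is within distance x − x₀ < 2^m of z. By (C2), its edges lie in one layer at scale m. Apart from its last state v, the walk lies in Y′ ⊆ Z. The state v lies in Y and had a label greater than x ≥ a when Z was formed. So v is in Z. Since it is adjacent to u, it is in Y′, which proves the claim.

Next we show by induction on m that when Sweep(Y,a,m) returns, every state v of Y whose label x lies in the window has been expanded with label x. For m = 0 this holds because costs are positive. For m ≥ 1, either v was a seed or it received x during the call. In both cases it belongs to a component Y′, in the second case by the claim. Its label does not change after the two calls on Y′. If x is in the second half of the window, apply the induction hypothesis to the second call. If x is in the first half, the second call cannot have assigned it, so apply the hypothesis to the first call. Applying this statement to the top-level calls proves (b).

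Finally, since components are disjoint, the calls at scale k whose sets Y contain v have distinct windows, in increasing order. Once v belongs to Z for a window starting at a, its label is at most a+(β+1)2^k. Step 1 excludes it from every window that starts beyond this value, which proves (c). ∎

Step 1 requires one depth-first search per layer, so a nested call takes O(L|Y|) steps of its own. Its set Y is a component of its parent's set Z. Let W be the set of states that have been seeds or members of some Z during the run. For m ≤ L, part (c) shows that all the nested calls together take O(L³|W|) steps.

### 3.2 Performance of Sweep

It remains to construct the covers. We use the ball-growing method of Awerbuch [11] and of Awerbuch and Peleg [12], with Sweep growing the balls.

**Theorem 1** *If some initial label is zero, a deterministic local agent can write ℓ\*(v) at every state v of X in O(|X|L⁵) steps.*

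**Proof:** We build the covers at scales k = 1,…,L in turn. Let d = 2^k and m = max(0, k − ⌈log₂(β+1)⌉). Then m < k, so runs with windows of width 2^m are available. Also, d/2^m = O(L), and if m ≥ 1 then (β+1)2^m ≤ d.

Initially all states are *pending*. Each layer is built in one round. A round begins with F = X and with every pending state a *candidate*. The agent tours X. Whenever it meets a candidate z, it starts a run in F with label 0 at z and infinity elsewhere.

Let B_t be the set of states with labels below td when the run has reached td, and let W_t be the set W at that time. Seeds have labels in their windows, and a cap is at most d beyond the left end of its window. Hence B_t ⊆ W_t ⊆ B_(t+1).

Let p_t be the number of candidates in B_t. For t = 1, 4, 7, …, continue the run to (t+2)d, and stop as soon as

|W_(t+2)| ≤ 2|B_t| and p_(t+2) ≤ 2p_t.

The product |B_t|·p_t lies between 1 and n². Each failure of the test more than doubles it when t increases by 3. So the run stops with t ≤ 6L.

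Call B_(t+1) a *cluster*. Add all edges between its states to the current layer, and delete it from F. The candidates in B_t cease to be pending. All candidates in B_(t+2) cease to be candidates for this round. Then erase the labels and resume the tour.

The clusters of a round are disjoint. By Lemma 1(a), every state of a cluster is within distance (6L+1)d of its center. This proves (C1).

For (C2), let u be a candidate in B_t, and let Q = { y : dist_X(u,y) < d }. Consider the first cluster of the round that meets Q, and let t′ be its stopping index. During that run, all of Q was in F, and some state of Q received a label below (t′+1)d. A cheapest path in X from that state to u lies in Q. By Lemma 1(b), u received a label below (t′+2)d, and so ceased to be a candidate. That cluster must therefore be the current one. Hence Q ⊆ F, and Lemma 1(b) gives Q ⊆ B_(t+1).

Thus (C2) holds for every state that is no longer pending. Since p_(t+2) ≤ 2p_t, each round removes at least half of the pending states, and L rounds remove them all.

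We now count steps. During a run, the states with finite labels form a connected set, contained in W and its neighbors. A top-level call finds its seeds by touring this set, so F itself is never toured. There are O(L²) top-level calls, each taking O(L|W_(t+2)|) steps of its own. Including nested calls, the run takes O(L³|W_(t+2)|) = O(L³|B_t|) steps. The sets B_t of a round are disjoint, so a round takes O(L³|X|) steps. There are L² rounds in all.

Finally, set F = X and ℓ = ℓ₀, and call Sweep(X,0,L). Every value ℓ\*(v) is below nU < 2^L. Lemma 1(a) gives ℓ ≥ ℓ\*, and Lemma 1(b), applied along cheapest paths, gives ℓ ≤ ℓ\*. ∎

## 4 Touring-A\*

We next consider how to find the region to be searched. Let h be any consistent nonnegative integer heuristic that is zero at goals. Suppose that some states, including all goals, are marked *solved*, and that h = h\* on them. Let G be the set of unsolved states, and let s be in G.

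The *reduced cost* of a move is

w(x,y) = c(x,y) + h(y) − h(x),

an integer between 0 and 2U. For F ⊆ G, let δ_F(v,u) be the least reduced cost of a path from v to u within F, and define the *ball*

B_F(v,r) = { u in F : δ_F(v,u) < r }.

Reduced costs are not symmetric, and a ball of small radius can contain very long paths.

Since δ_X(v,u) = dist_X(v,u) + h(u) − h(v), Theorem 1 also computes reduced distances within a connected set X. A ball contains the cheapest paths from its center to its states. So whenever B_F(v,r) ⊆ X ⊆ F, one application of Theorem 1 identifies the ball and the distances in it.

Let Δ = h\*(s) − h(s). This is the least reduced cost of a path from s to a solved state, and it is attained by following an optimal path up to its first solved state. The ball B_G(s,Δ+1) is the region that A\* could expand if it stopped at solved states. Touring-A\* (TA\*) finds this ball, or a ball of any specified radius.

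TA\* works with a budget n. Take L as in Section 3, and put q = 2L²+2 and D_j = q^j. Let J be the least index with D_J > 2nU, so that J ≤ L.

A *frame of level j* consists of a set F, a center v, a radius r, a connected set X, and a set R ⊆ X, such that

{v} ∪ B_F(v,r) ⊆ X ⊆ F, and B_F(u,D_j) ⊆ X for all u in R.  (2)

The ball and its distances are stored in the records. If r = 0, the only *entry* of the frame is v. Otherwise, an entry is a state u of F outside the ball that has a neighbor x in the ball with δ_F(v,x) + w(x,u) < r + D_j.

The following two procedures call each other.

To **advance** a frame of level j, tour its ball and examine the entries. At each entry u that is not yet in R, call Grow(F∖R, u, j). This returns two sets A′ ⊆ X′. Add X′ to X and A′ to R, and erase the fields used by the call. After the tour, increase r by D_j and recompute the ball by Theorem 1.

**Grow(F,v,j)** returns a pair A ⊆ X. If j = 0, both sets are B_F(v,1), found by depth-first search along moves of reduced cost zero. If j ≥ 1, it starts a frame of level j−1 with r = 0, X = {v} and R empty. It advances this frame until the set A = B_F(v, r−D_j) satisfies

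|X| ≤ (1+1/L)|A|.  (3)

Each active set X has a counter. As soon as any of these sets has more than n states, an *overflow* occurs. All active calls of Grow then erase their fields and return, and the outermost advance is abandoned, leaving its radius and ball unchanged. In particular, no set X ever has more than 2n states, and Theorem 1 is applied only to sets of at most n states.

### 4.1 Correctness of Grow

The factor in (3) must be close to one. Different calls may search the same states, and this duplication compounds over the levels of the recursion.

**Lemma 2** *For j ≤ J, the following hold.*

*(a) If Grow(F,v,j) returns A and X, then v ∈ A ⊆ X ⊆ F, the set X is connected, (3) holds, and B_F(u,D_j) ⊆ X for every u in A. A completed advance of a frame of level j preserves (2).*

*(b) Whether or not an overflow occurs, every state placed in a set X by Grow(F,v,j) or its descendants lies in B_F(v,D_(j+1)). For j = 0, it lies in B_F(v,1).*

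*(c) A call of Grow that returns X takes O(|X|L¹⁰) steps. A call ended by an overflow takes O(nL¹¹) steps.*

**Proof:** We prove (a) by induction on j. The statement about Grow is immediate for j = 0. Suppose that it holds at level j, and consider an advance at that level. The set X stays connected because each X′ contains an entry, which is the center or a neighbor of the ball.

Let u be in a returned set A′, and take a path from u within F of reduced cost below D_j. If the path avoids the previous set R, it ends in X′. If it meets R, the part after the meeting also has reduced cost below D_j, so it ends in X by (2). The second condition of (2) is therefore preserved.

At the end of the tour, every entry is in R. Take a state of B_F(v, r+D_j) outside the old ball, and a cheapest path to it. The first state of this path outside the old ball is an entry, at reduced distance at least r from v. The rest of the path has reduced cost below D_j, so it ends in X. Thus (2) holds with the new radius.

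When Grow at level j+1 returns, A is nonempty by (3), and so contains v. For u in A, we have B_F(u,D_(j+1)) ⊆ B_F(v,r) ⊆ X. This completes the induction.

Part (b) is also immediate for j = 0, so let j ≥ 1. The entries of an advance that would bring the radius to r lie in B_F(v,r). By induction, all states placed in any set X up to the end of that advance lie in B_F(v, r+D_j).

Write n_i = |B_F(v, iD_j)|. If test (3) fails at r = 2iD_j, then

n_(2i+1) ≥ |X| > (1+1/L)·n_(2i−1).

Suppose that the advance to r = (2L²+1)D_j were completed. The tests for i = 1,…,L² would all have failed. Since n₁ ≥ 1, this would give

n ≥ |X| ≥ n_(2L²+1) > (1+1/L)^(L²) ≥ 2^L > n,

a contradiction. So no advance aims beyond radius (2L²+1)D_j, and all the states lie in the ball of radius qD_j = D_(j+1). This proves (b), and shows that a call makes at most q² advances.

For (c), let α_j bound the number of steps per state of X in a call at level j that returns normally. Then α₀ = O(1). The sets A′ returned to one frame are disjoint subsets of X, because each is found in F∖R. By (3),

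Σ|X′| ≤ (1+1/L) Σ|A′| ≤ (1+1/L)|X|.

Merging the returned sets therefore takes O(|X|) steps. Each advance takes a further O(|X|L⁵) steps. Hence

α_j ≤ (1+1/L)·α_(j−1) + O(q²L⁵).

Since q² = O(L⁴) and j ≤ L, we get α_j = O(L¹⁰). The same calculation bounds the work of an interrupted call, apart from its one unfinished subcall, by O(nL¹⁰). An overflow interrupts at most L+1 calls. ∎

### 4.2 Performance of TA\*

Let ρ be the required radius, which is either a given positive integer or the unknown value Δ+1. In both cases, an agent that has computed B_G(s,r) can test whether r ≥ ρ. In the second case, it looks for a state x in the ball with a solved neighbor y such that δ_G(s,x) + w(x,y) < r. If there is one, the least such sum is Δ.

The space just beyond radius ρ may be enormous. As in [8] and [13], we guard against this by doubling a budget and, for each budget, narrowing in on the threshold.

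TA\* runs a *phase* for each n = 1, 2, 4, …. A phase starts with r = 0 and goes through the levels j = J, J−1, …, 0. At level j, it sets up a frame with F = G, center s, X = {s} ∪ B_G(s,r) and R empty. It advances this frame until an overflow occurs, and then goes to the next level. An overflow at level 0 ends the phase. TA\* stops as soon as a completed advance gives r ≥ ρ or r > 2nU.

**Theorem 2** *Let M = |B_G(s,ρ)|. TA\* marks this ball, records the reduced distances from s within it, and returns to s in O(M log¹²(2MU)) steps. It is deterministic and never enters a goal.*

**Proof:** If TA\* stops with r ≥ ρ, the required ball is part of the computed one. Suppose that it stops with r > 2nU. If the component of s in G had more than n states, then n+1 of them would be within n edges of s, and hence in the computed ball. This is impossible, so the component has at most n states and the computed ball is the whole component. Again the required ball is part of it.

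Consider an overflow at level j, when the last completed radius is r. By Lemma 2(b), every active set X lies in B_G(s, r+D_j+D_(j+1)). So B_G(s, r+2D_(j+1)) has more than n states, and no later advance in the phase can reach that radius. At level j−1 there are therefore at most 2q²+1 advances. At level J there is only one.

At each level, these advances take O(q²·nL⁵) steps of their own. The completed calls of Grow take O(nL¹⁰) steps, since their sets A′ are disjoint subsets of X. An interrupted call takes O(nL¹¹) steps. Summing over the levels, a phase takes O(nL¹²) steps, including the erasure of its marks.

At an overflow at level 0, every active set X lies in B_G(s,r+1), and r < ρ. It follows that M > n. So TA\* stops no later than the first phase with n ≥ M, and summing over the phases gives the bound. The search stays within G, and the extra moves of Section 2 avoid goals. ∎

## 5 Learning-TA\*

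We now consider a sequence of trials. Running TA\* afresh for each initial state would cost about Σ|S(s)|, which can be of order N². Learning-TA\* (LTA\*) avoids this by keeping a current heuristic h and the solved marks from one trial to the next. Initially h = h₀, and only the goals are solved.

Call a move from x to y *tight* if h(x) = c(x,y) + h(y). If the initial state s is unsolved, a trial begins with three operations.

1. Use TA\* to find Y = B_G(s,ρ) for a radius ρ > Δ. Unless stated otherwise, ρ = Δ+1.
2. For each v in Y, replace h(v) by the minimum of (cost of P) + h(y), over all paths P that start at v, end at a state y outside Y, and otherwise lie in Y.
3. Mark each v in Y solved, unless a path of moves that are tight for the new h leads from v through Y to an unsolved state outside Y.

The agent then erases its scratch fields and returns to s. Finally, whether or not s was solved initially, it follows tight moves to a goal. This last part is simply LRTA\* with nothing left to update.

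Operation 2 is the update of LSS-LRTA\* [14], and the marks play the role of those in Labeled RTDP [15]. To carry out operation 2, give each x in Y the least value of c(x,y)+h(y) over its neighbors y outside Y, or infinity if it has none. Subtract the smallest of these labels, apply Theorem 1, and add it back. Operation 3 is a backward depth-first search along tight moves. Both fit within the bound of Theorem 2.

### 5.1 Correctness of LTA\*

**Lemma 3** *Between trials, h is consistent, h ≥ h₀, and h is zero at goals. Every solved state other than a goal has a tight move, and every tight move from a solved state leads to a solved state. Furthermore:*

*(a) If x is solved, then every state on every optimal path from x is solved and has h = h\*.*

*(b) If x is solved and v is unsolved, then h(v) > h\*(x) − dist(x,v).*

*(c) In operations 2 and 3, each v in Y either becomes solved or has its value raised by at least ρ − δ_G(s,v). In particular, s becomes solved.*

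**Proof:** The properties in the first two sentences hold initially. We first derive (a) and (b) from them, and then show that a trial preserves them.

Tight moves decrease h, so following them from a solved state x reaches a goal at cost h(x). A consistent heuristic does not overestimate, so h(x) = h\*(x). Every optimal path from x then has reduced cost zero and consists of tight moves. This proves (a), and justifies the use of TA\*. Consistency gives h(v) ≥ h(x) − dist(x,v). Equality would make a cheapest path from x to v tight, and then v would be solved. This proves (b).

Let h′ be the heuristic after operation 2. Consistency of h gives h′ ≥ h. The definition of h′ gives h′(x) ≤ c(x,y) + h′(y) for every x in Y and every neighbor y, with equality for at least one neighbor. For x outside Y, the same inequality follows from h′(x) = h(x) and h′ ≥ h. So h′ is consistent, and every state of Y has a tight move.

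By the rule of operation 3, all tight moves from newly solved states lead to solved states. A move from a previously solved state into Y was not tight before, and raising the value of its endpoint cannot make it tight. All other moves from previously solved states are unaffected. The properties are therefore preserved.

Finally, suppose that v in Y remains unsolved. Some path that is tight for h′ leads from v through Y to an unsolved state y outside Y. Its reduced cost under h is h′(v) − h(v). Since δ_G(s,y) ≥ ρ, this is at least ρ − δ_G(s,v). For v = s, we would get h′(s) ≥ h(s) + ρ > h\*(s), contradicting the consistency of h′. This proves (c). ∎

### 5.2 Convergence of LTA\*

Lemma 3 shows that one trial from an initial state suffices for convergence along all of its optimal paths. The remaining question is how often the same state can be searched on behalf of different initial states.

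As in [1], we assume that the initial states arrive in random order. Each trial supplies the lower bound h\*(s) − dist(s,v) on the value of v, as in Adaptive A\* [16]. We show that v is searched only when this bound exceeds all the earlier ones. Such records are rare in a random sequence, a fact that Cohen used in a similar way for least-element lists [17].

**Theorem 3** *Consider a bounded-degree undirected space with integer costs from 1 to U and a consistent integer heuristic, as in Section 2. After the first trial of LTA\* from s, the heuristic values are exact along every optimal path from s, and every later trial from s is optimal. Moreover:*

*(a) If any fixed list of t initial states is presented in uniformly random order, the expected total number of exploratory moves is O(NΛ¹²(1+ln t)).*

*(b) If initial states are drawn independently and uniformly from a finite set, the expected total number of exploratory moves over the whole infinite sequence of trials is O(NΛ¹³).*

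**Proof:** The first statement follows from Lemma 3(a) and (c).

Let s_i be the initial state of trial i. Let Y_i be the ball found in that trial, or the empty set if s_i was already solved. Define

φ_i(v) = h\*(s_i) − dist(s_i,v).

This number depends only on s_i and v, and not on the history of the algorithm.

Suppose that v is in Y_i, and let h be the heuristic at the start of trial i. Then

dist(s_i,v) + h(v) − h(s_i) ≤ δ_G(s_i,v) ≤ Δ = h\*(s_i) − h(s_i),

so φ_i(v) ≥ h(v) ≥ h₀(v). In particular, Y_i ⊆ S(s_i), and by Theorem 2 the trial makes O(|Y_i|Λ¹²) exploratory moves.

At the start of trial i, every earlier initial state is solved and v is not. Lemma 3(b) therefore gives

φ_i(v) ≥ h(v) > φ_j(v) for all j < i.

In a uniformly random order, the probability that the i-th term of a list strictly exceeds all its predecessors is at most 1/i. Each of the N states thus belongs to at most 1+ln t of the sets Y_i in expectation. Summing over the states proves (a).

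For (b), only the first trial from each initial state makes exploratory moves. The first appearances of the initial states form a uniformly random permutation. There are at most N of them, since s is in S(s). So (b) follows from (a). ∎

With t = 1, part (a) is a deterministic bound for a single initial state. Part (a) also covers t independent draws from any distribution, since their order is uniformly random once we condition on the multiset drawn. In that case, N counts only the states needed by the instances that actually occur.

### 5.3 LTA\* in Arbitrary Order

An adversary can order the initial states so that each one improves the previous bounds only slightly. To handle this, we let the agent search a little beyond the threshold of A\*, so that the values rise in larger increments. The paths that it learns are still exactly optimal.

Let ε ≤ 1 be the reciprocal of an integer that fits in a word. Let N_ε be the number of states v such that

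dist(s,v) + h₀(v) ≤ (1+ε)h\*(s)

for at least one of the initial states s. In this section, including for the memory bounds, let Λ = log₂(2N_εU).

At an unsolved initial state s, the agent first finds the ball of radius r₀ = Δ+1, and so learns h\*(s). For k = 1, 2, …, it then uses TA\* to find the ball of radius

r_k = r_(k−1) + ⌊ εh\*(s)/(2k²) ⌋.

It stops at the first k for which |B_G(s,r_k)| ≤ 2|B_G(s,r_(k−1))|, and performs operations 2 and 3 with ρ = r_k.

**Theorem 4** *Under the assumptions of Section 2, this version of LTA\* makes the heuristic exact along every optimal path from s in its first trial from s. For every sequence of initial states, it makes O(N_εΛ¹⁵/ε) exploratory moves in total. In particular, in a finite space of V states, taking ε = 1 gives O(V log¹⁵(2VU)) exploratory moves.*

**Proof:** Lemma 3 holds for every ρ > Δ, which gives the first statement.

Since Σ 1/(2k²) < 1, every state v in any of the balls of a trial satisfies

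dist(s,v) + h(v) ≤ (1+ε)h\*(s).  (4)

These balls therefore consist of states counted by N_ε. Each ball after the first and before the last is more than twice as large as its predecessor. Hence k ≤ Λ, and the sizes of all the balls sum to at most 4|B_G(s,r_(k−1))|. By Theorem 2, we can pay for the trial by charging O(Λ¹²) moves to each state of B_G(s,r_(k−1)).

A charged state v has δ_G(s,v) ≤ r_(k−1) − 1. By Lemma 3(c), it either becomes solved, and is never charged again, or its value rises by at least

⌊ εh\*(s)/(2k²) ⌋ + 1 ≥ max( 1, εh(v)/(4Λ²) ).

Here we used h(v) ≤ 2h\*(s), which follows from (4).

All states of an optimal path from s are counted by N_ε, so h\*(s) ≤ N_εU. Thus v can be charged only while h(v) ≤ 2N_εU. As long as v remains unsolved, its value is at least 1 after the first charge, and every further charge multiplies it by at least 1+ε/(4Λ²). So each state is charged O(Λ³/ε) times, which gives the bound. The last statement follows from N_ε ≤ V. ∎

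## 6 Conclusions

The quadratic learning cost of LRTA\* is not forced by local sensing, local memory or constant time per move. In bounded-degree undirected spaces with integer costs and consistent integer heuristics, polylogarithmic scratch memory is enough to remove it. A deterministic walking agent can compute exact distances in a region in near-linear time, and can find the region searched by A\* with polylogarithmic overhead. Over trials from uniformly random initial states, the expected total exploration is near-linear in the number of states that A\* could expand for at least one of them. This is optimal in the worst case up to the polylogarithmic factor.

The powers of the logarithm are large, and we make no claim about practical performance. For arbitrary orders, our bound is in terms of N_ε, which can be much larger than N in exponentially growing spaces. We do not know whether local agents can achieve N·polylog(NU) in every order, or whether the dependence on U can be removed.
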